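# Sharp sample path lower bounds for Markov control processes without strictly unbounded cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov control process on Borel spaces with nonnegative cost and finite minimum expected average cost $j^*$. For weakly continuous transitions and a lower semicontinuous, strictly unbounded cost, Vega-Amaya (1999) showed that the sample path average cost is almost surely at least $j^*$. We drop the growth condition in the state variable, and impose the continuity conditions and a compactness condition on controls only along the fibres of a Borel map. We prove that the best lower bound valid uniformly over policies and initial distributions is $\min(j^*,j_\infty)$, where $j_\infty$ is a cost of escape. For each smaller $r>0$ we find the exact exponential decay rate, in $b$, of the largest probability of ever saving more than $b$ against a budget of $r$ per step. Under Vega-Amaya's hypotheses, and under Yu's majorization condition extended to Borel control spaces with continuity in the control, $j_\infty=\infty$ and a relaxed policy attains this rate. If $j_\infty>j^*$, a stable minimum pair exists, and a reachability condition then yields a sample path optimal policy.

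*2020 Mathematics Subject Classification*: 93E20, 90C40, 60F10.

*Key words and phrases*: sample path average cost, minimum pair, escape of mass, large deviations, inventory systems.

## 1. Introduction

We ask how far, and with what probability, the cost paid along one trajectory of a Markov control process can fall below the minimum expected average cost $j^*$. Vega-Amaya (1999, Theorems 3.4 and 3.6) assumed that $j^*<\infty$, that the transition law is weakly continuous, and that the cost is nonnegative, lower semicontinuous and strictly unbounded. He proved the following.

- Under every policy, the lower limit of the sample path averages is almost surely at least $j^*$.
- A stable relaxed policy attains $j^*$, and $j^*$ is a limit of discounted values.
- That policy is sample path optimal if it is positive Harris recurrent.

Related results are in Hernández-Lerma (1993) and Lasserre (1999).

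Other work relaxes individual hypotheses. Yu (2020) keeps strict unboundedness and trades continuity in the state for a majorization condition. She treats countable control spaces and leaves Borel ones for future work. Arapostathis and Yüksel (2023) give existence results for kernels that are strongly continuous in the control only. Borkar (1991) and Arapostathis and Borkar (2019) work with near-monotone costs, on countable and Polish spaces respectively.

These optimality results carry no rate. Rates uniform in the policy were obtained under recurrence conditions by Altman and Zeitouni (1994). Anantharam and Borkar (2017) proved an entropy formula for optimal exponential growth on compact spaces.

Here we assume no growth in the state variable, and our continuity assumption contains the weakly and the strongly continuous models as its two extreme cases. Theorem 3.3 identifies the sharp uniform lower bound and the exact exponent for savings below it, without any recurrence condition. It also gives the almost sure bound simultaneously on all windows that start before time $n$ and are much longer than $\log n$. These conclusions are stronger than Vega-Amaya's even under his hypotheses. Theorem 3.4 shows that a relaxed policy attains the exponent when escape is impossible. Theorem 3.5 extends his existence results to the case $j_\infty>j^*$.

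Several ideas are borrowed. Comparing an optimal value with a value at infinity is the concentration-compactness principle of Lions (1984). Riquelme and Velozo (2020) and Velozo (2024) use such values for geodesic flows and countable Markov shifts. The entropy method goes back to Donsker and Varadhan (1975); see Dupuis and Ellis (1997). The passage from exponential moments to savings is the Cramér–Lundberg argument, and logarithmic windows come from Erdős and Rényi (1970). Our main tool, Lemma 5.2, starts from a decomposition of the type of Yosida and Hewitt (1952).

Section 2 describes the model and Section 3 states the theorems. Section 4 gives verifiable criteria and examples, including an inventory system with an explicit exponent. The theorems are proved in Sections 5 and 6.

Throughout, "measurable" means Borel measurable, and $\mathbf P(Y)$ is the set of probability measures on a Borel space $Y$. We write $m(v):=\int v\,dm$, and $vm$ is the measure with density $v$ with respect to $m$. The supremum norm is $\|\cdot\|$, the indicator of $B$ is $\mathbf I_B$, and $\inf\emptyset:=\infty$.

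## 2. The Markov model

The state space $\mathbf X$ and the control space $\mathbf A$ are Borel spaces. The set $\mathbf K=\{(x,a):a\in A(x)\}$ of admissible pairs is Borel and contains the graph of a measurable map. The transition law $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbf K$, and the cost $C:\mathbf K\to[0,\infty)$ is measurable. Put $Qu(x,a):=\int u(y)\,Q(dy\,|\,x,a)$.

A *policy* $\delta$ chooses admissible controls by measurable stochastic kernels that may depend on the whole history. It is *relaxed* if one kernel $\varphi(da\,|\,x)$ is applied to the current state at all times. Given an initial distribution $\nu$, the law of $\{(x_t,a_t)\}$ is $P^\delta_\nu$, with expectation $E^\delta_\nu$. We often use the following *restart property*: conditionally on the history up to $x_n$, the future process is generated by some policy started at $x_n$.

Fix a measurable map $\pi$ from $\mathbf X$ into a Borel space $Z$. Its *fibres* are
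$$\mathbf X_z:=\pi^{-1}(z),\qquad \mathbf K_z:=\mathbf K\cap(\mathbf X_z\times\mathbf A).$$
Let $\mathcal U$ be the class of bounded measurable functions on $\mathbf X$ whose restriction to every $\mathbf X_z$ is continuous.

**Assumption 2.1.** For every $z\in Z$:

(a) The restriction of $C$ to $\mathbf K_z$ is lower semicontinuous.

(b) If $(x_n,a_n)\in\mathbf K_z$, $x_n\to x\in\mathbf X_z$ and $\sup_nC(x_n,a_n)<\infty$, then $\{a_n\}$ has a cluster point in $A(x)$.

(c) The restriction of $Qu$ to $\mathbf K_z$ is continuous for every $u\in\mathcal U$.

For constant $\pi$ this is the weakly continuous model of Feinberg *et al.* (2012). For $\pi(x)=x$ it is the strongly continuous model, in which nothing need be continuous in $x$. In the intermediate cases, $\mathcal U$ resembles the test functions of the weak-strong topology of Schäl (1975).

Part (b) holds, for instance, if $A(x)\equiv\mathbf A$ is compact. It also holds if $C$ is *strictly unbounded*, that is, if each set $\{C\le M\}$ lies in a compact subset of $\mathbf K$. We do not assume strict unboundedness.

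A *cutoff sequence* is a sequence $\{u_k\}\subset\mathcal U$ with $1\ge u_k\downarrow0$ pointwise. For constant $\pi$, Dini's theorem shows that it tends to zero uniformly on compact sets. For $\pi(x)=x$, the indicators of any measurable sets decreasing to $\emptyset$ form a cutoff sequence.

## 3. Sample path and expected average cost

Define
$$S_n:=\sum_{t=0}^{n-1}C(x_t,a_t),\qquad J(\delta,\nu):=\limsup_{n\to\infty}\frac1nE^\delta_\nu S_n,\qquad j^*:=\inf_{\delta,\nu}J(\delta,\nu),$$
and, for $0<\alpha<1$,
$$m_\alpha:=\inf_{\delta,\nu}E^\delta_\nu\sum_{t=0}^\infty\alpha^tC(x_t,a_t).$$

*From now on, Assumption 2.1 holds and $j^*<\infty$.*

A *stable pair* $(\varphi,\mu)$ consists of a relaxed policy and an invariant probability measure of its state process, with $J(\varphi,\mu)<\infty$. It is a *stable minimum pair* if $J(\varphi,\mu)=j^*$.

A policy $\delta^*$ is *sample path average cost* (SPAC-) *optimal* if, for all $\nu$ and $\delta$, the variable $\limsup_nS_n/n$ equals $j^*$ $P_\nu^{\delta^*}$-a.s. and is at least $j^*$ $P^\delta_\nu$-a.s.

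A relaxed policy $\psi$ is *Harris recurrent*, with a nonzero $\sigma$-finite measure $\lambda_\psi$, if it reaches each set of positive $\lambda_\psi$-measure almost surely from every state.

To describe atypical behaviour, we use laws of one transition $(x,a,y)$ that need not obey $Q$. A *flow* is a measure $\zeta\in\mathbf P(\mathbf K\times\mathbf X)$. Its marginal on $\mathbf K$ is denoted by $\gamma$, and can be disintegrated as $\gamma=\mu\otimes\varphi$ with $\varphi$ a relaxed policy. A function $u$ on $\mathbf X$ is regarded as a function of $x$, and $u'(x,a,y):=u(y)$.

The *cost*, *imbalance* and *entropy* of a flow are
$$c(\zeta):=\gamma(C),\qquad d(\zeta):=\sup_{\|u\|\le1}|\zeta(u'-u)|,\qquad H(\zeta):=\zeta\Big(\log\frac{d\zeta}{d(\gamma\otimes Q)}\Big).$$
The supremum is over measurable $u$, and $H(\zeta):=\infty$ if the density does not exist. All three quantities extend to finite measures by homogeneity. We call $\zeta$ *balanced* if $d(\zeta)=0$.

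**Definition 3.1.** (a) $\mathcal I$ is the set of finite pairs $(c(\zeta),H(\zeta))$ with $\zeta$ a balanced flow.

(b) The *escape set* $\mathcal E$ consists of the pairs $(s,h)\in[0,\infty)^2$ with the following property. For each $\eta>0$ there are a cutoff sequence $\{u_k\}$ and flows $\xi_k$ such that, for all $k$,
$$c(\xi_k)\le s+\eta,\quad H(\xi_k)\le h+\eta,\quad d(\xi_k)\le\eta,\quad \xi_k(u_k)\ge1-\eta.\tag{1}$$

(c) The *cost of escape* is $j_\infty:=\inf\{s:(s,0)\in\mathcal E\}$.

Thus $j_\infty$ is the least cost of a nearly stationary regime that nearly obeys $Q$ and has almost all its mass far out along a cutoff sequence. Proposition 4.1 bounds it in terms of the data of the model.

**Remark 3.2.** (a) A balanced flow with $H(\zeta)=0$ and finite cost equals $\mu\otimes\varphi\otimes Q$ for a stable pair $(\varphi,\mu)$. Hence $c(\zeta)=J(\varphi,\mu)\ge j^*$.

(b) We recall standard properties of relative entropy [see Dupuis and Ellis (1997)]. For $w$ on $\mathbf K\times\mathbf X$ put
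$$\overline w(x,a):=\int w(x,a,y)\,Q(dy\,|\,x,a),\qquad G_w:=w-\overline{e^w}+1.$$
For every finite measure $\zeta$,
$$H(\zeta)=\sup\{\zeta(G_w):w\text{ bounded and measurable}\}.\tag{2}$$
Since $e^{tw}-1\le e^tw$ when $0\le w\le1$ and $t>0$, this gives
$$t\,\zeta(w)\le H(\zeta)+e^t\zeta(\overline w)\qquad(0\le w\le1,\ t>0).\tag{3}$$
For a flow $\zeta$ and a $\zeta$-integrable $w$, Gibbs' inequality reads
$$(\gamma\otimes Q)(e^w)\le1\ \Longrightarrow\ \zeta(w)\le H(\zeta).\tag{4}$$
Pinsker's inequality is $|\zeta(w-\overline w)|\le\|w\|\sqrt{2H(\zeta)}$. Finally, multiplying $\zeta$ by a function of $x$ does not change its density with respect to the corresponding $\gamma\otimes Q$. So $H(\zeta)=H(u\zeta)+H((1-u)\zeta)$ for measurable $u:\mathbf X\to[0,1]$.

For $r>0$, the largest *saving* against a budget of $r$ per step is
$$D_r:=\sup_{n\ge0}(nr-S_n).$$
Set
$$p_r(b):=\sup_{\delta,\nu}P^\delta_\nu(D_r>b),\qquad \kappa(r):=\inf\Big\{\frac h{r-s}:(s,h)\in\mathcal I\cup\mathcal E,\ s<r\Big\}.$$
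The conclusion of Vega-Amaya's Theorem 3.4 amounts to the almost sure finiteness of $D_r$ for $r<j^*$. Our main result determines its tail.

**Theorem 3.3.** *Let $\varrho:=\min(j^*,j_\infty)$.*

(a) *For every $\theta>0$,*
$$\Lambda(\theta):=-\lim_{n\to\infty}\frac1n\log\sup_{\delta,\nu}E^\delta_\nu e^{-\theta S_n}=\min_{(s,h)\in\mathcal I\cup\mathcal E}(\theta s+h).\tag{5}$$

(b) *If $0<r<\varrho$, then $\kappa(r)\in(0,\infty]$, and for each $\theta\in(0,\kappa(r))$ there is $B<\infty$ such that*
$$e^{-\kappa(r)(b+r)}\le p_r(b)\le Be^{-\theta b}\qquad\forall b\ge0.\tag{6}$$
*In particular, $\lim_{b\to\infty}b^{-1}\log p_r(b)=-\kappa(r)$. If $r>\varrho$, then $p_r(b)=1$ for all $b\ge0$.*

(c) *As $n\to\infty$, the quantity $\sup_{\delta,\nu}P^\delta_\nu(S_n\le nr)$ tends to $0$ exponentially fast if $r<\varrho$, and tends to $1$ if $r>\varrho$.*

(d) *Let $l_n$ be positive integers with $l_n/\log n\to\infty$. For all $\delta$ and $\nu$,*
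$$\liminf_{n\to\infty}\ \min_{0\le k\le n}\frac{S_{k+l_n}-S_k}{l_n}\ge\varrho\qquad P^\delta_\nu\text{-a.s.}$$
*In particular, $\liminf_nS_n/n\ge\varrho$ $P^\delta_\nu$-a.s.*

By (c), $j^*$ is an asymptotic lower bound in probability, uniformly in $(\delta,\nu)$, if and only if $j_\infty\ge j^*$. We do not claim that this condition is necessary for the almost sure bound with $(\delta,\nu)$ fixed.

In $p_r(b)$, the policy and the initial distribution may change with $b$. When escape is impossible, this freedom does not affect the exponent.

**Theorem 3.4.** *If $\mathcal E=\emptyset$ and $0<r<j^*$, there are a relaxed policy $\varphi$ and a state $x$ such that*
$$\lim_{b\to\infty}b^{-1}\log P_x^\varphi(D_r>b)=-\kappa(r).$$

The last theorem concerns optimal policies.

**Theorem 3.5.** (a) *If $j_\infty\ge j^*$, then $j^*=\lim_{\alpha\uparrow1}(1-\alpha)m_\alpha$.*

(b) *If $j_\infty>j^*$, there is a stable minimum pair $(\varphi^*,\mu^*)$. For any such pair, the set*
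$$\mathbf X^*:=\{x:P_x^{\varphi^*}(S_n/n\to j^*)=1\}$$
*is measurable, is absorbing under $\varphi^*$, and satisfies $\mu^*(\mathbf X^*)=1$.*

(c) *In the setting of* (b), *suppose that a relaxed policy $\psi$ reaches $\mathbf X^*$ almost surely from every state. Then the relaxed policy equal to $\varphi^*$ on $\mathbf X^*$ and to $\psi$ elsewhere is SPAC-optimal. This applies whenever $\psi$ is Harris recurrent and either $\psi=\varphi^*$ or no $Q(\cdot\,|\,x,a)$ is singular with respect to $\lambda_\psi$.*

Under Vega-Amaya's hypotheses $\mathcal E=\emptyset$ (Example A). Thus Theorems 3.3(d) and 3.5 contain his Theorems 3.4 and 3.6. The last alternative in Theorem 3.5(c) can be checked without knowing an optimal policy.

## 4. Examples

We begin with two criteria.

**Proposition 4.1.** (a) *Suppose that for each $M$ there is a measurable $F\subset\mathbf X$ such that $\{C\le M\}\subset F\times\mathbf A$ and, for every cutoff sequence, $Q(\mathbf I_Fu_k)\to0$ uniformly on $\{C\le M\}$. Then $\mathcal E=\emptyset$.*

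(b) *Let $\Gamma\subset\mathbf K$ be measurable and $\varepsilon>0$. Suppose that $\limsup_k\sup_\Gamma Qu_k\le1-\varepsilon$ for every cutoff sequence. Then, for each bounded measurable $V$ on $\mathbf X$,*
$$j_\infty\ge\inf_{\mathbf K\setminus\Gamma}(C+QV-V).$$

*Proof.* (a) Suppose $(s,h)\in\mathcal E$. Use (1) with $\eta=1/8$, and let $M=8(s+1)$, so that $\xi_k(C>M)\le1/8$. Then $\xi_k(\mathbf I_Fu_k)\ge3/4$ and $\xi_k((\mathbf I_Fu_k)')\ge5/8$. Hence $w_k:=\mathbf I_{\{C\le M\}}(\mathbf I_Fu_k)'$ satisfies $\xi_k(w_k)\ge1/2$, while $\|\overline{w_k}\|\to0$. By (3), $t/2\le h+1$ for all $t>0$, which is impossible.

(b) Let $(s,0)\in\mathcal E$. Take $\xi_k$ as in (1), with marginals $\gamma_k$, and put $\eta_1:=\eta+\sqrt{2\eta}$. Pinsker's inequality gives $|\gamma_k(Qf-f)|\le\eta_1\|f\|$ for bounded measurable $f$. Thus $\gamma_k(Qu_k)\ge1-2\eta_1$, and so $\limsup_k\gamma_k(\Gamma)\le2\eta_1/\varepsilon$.

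If $t\ge0$ and $C+QV-V\ge t$ off $\Gamma$, integration yields
$$s+\eta+\eta_1\|V\|\ge t-(t+2\|V\|)\,2\eta_1/\varepsilon.$$
Letting $\eta\downarrow0$ gives $s\ge t$. ∎

By Dini's theorem, (b) applies to every compact subset $\Gamma$ of a fibre $\mathbf K_z$. For constant $\pi$, therefore, $j_\infty>j^*$ holds for near-monotone costs, that is, when $\inf_{\mathbf K\setminus\Gamma}C>j^*$ for some compact $\Gamma$. Part (b) also applies if $Q(\cdot\,|\,x,a)\ge\varepsilon m$ on $\Gamma$ for some $m\in\mathbf P(\mathbf X)$, since then $Qu_k\le1-\varepsilon+\varepsilon m(u_k)$ on $\Gamma$.

**Example A** (strictly unbounded costs). Let $C$ be strictly unbounded and $D\subset\mathbf X$ closed. Assume the following.

- $C$ is lower semicontinuous and $Q$ is weakly continuous on $\mathbf K\cap(D\times\mathbf A)$, and on $\{x\}\times A(x)$ for each $x\notin D$.
- Every state has an open neighbourhood $O$ and a finite measure $m$ such that $Q(B\,|\,x,a)\le m(B)$ for all measurable $B\subset O\setminus D$ and all $(x,a)\in\mathbf K$.

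We claim that Assumption 2.1 holds and $\mathcal E=\emptyset$, where $\pi$ collapses $D$ to a point and fixes all other states. Parts (a) and (b) of the assumption are immediate.

For (c), let $(x_n,a_n)\to(x_0,a_0)$ in a fibre, put $Q_n:=Q(\cdot\,|\,x_n,a_n)$, and take $u\in\mathcal U$. After subtracting a Tietze extension of $u|_D$ and rescaling, we may assume that $u=0$ on $D$ and $\|u\|\le1$. Given $\eta>0$, choose a finite union $O$ of the above neighbourhoods with $Q_0(O)>1-\eta$, and let $m$ be the sum of their measures. Then $Q_n(O)>1-\eta$ for large $n$. Choose a continuous $g$ vanishing on $D$ with $\|g\|\le1$ and $m(|u-g|)<\eta$. We get $Q_n(|u-g|)\le3\eta$ for $n=0$ and for large $n$. Since $Q_n(g)\to Q_0(g)$, part (c) follows.

If $F\subset\mathbf X$ is compact and $\{u_k\}$ is a cutoff sequence, then for a suitable finite $m$,
$$Q(\mathbf I_Fu_k)\le\|\mathbf I_{F\cap D}u_k\|+m(u_k)\to0.$$
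So Proposition 4.1(a) gives $\mathcal E=\emptyset$.

The case $D=\mathbf X$ is Vega-Amaya's setting. The example also contains Assumption 3.1 of Yu (2020). There $\mathbf A$ is countable and discrete, open sets $O_j$ cover $\mathbf X$, majorization holds on $O_j\setminus D_j$, and the continuity conditions hold over the closed sets $D_j$. Take a locally finite open cover $\{U_i\}$ with $\operatorname{cl}U_i\subset O_{j(i)}$, and let
$$D:=\bigcup_i(\operatorname{cl}U_i\cap D_{j(i)}).$$
By local finiteness, $D$ is closed and the continuity conditions hold over it. Moreover $U_i\setminus D\subset O_{j(i)}\setminus D_{j(i)}$. Hence her minimum pair, vanishing discount and pathwise results extend to Borel control spaces, under the above continuity in the control.

**Example B** (an explicit exponent). As in Example B of Vega-Amaya (1999), let $\mathbf X=A(x)=[0,\infty)$ and
$$x_{t+1}=(x_t+a_t-w_t)^+,\qquad C(x,a)=F(x+a)+\beta a.$$
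The demands $w_t\ge0$ are i.i.d., $\beta>0$, and $F:[0,\infty)\to[0,\infty)$ is lower semicontinuous with $F(l)\to\infty$ as $l\to\infty$. Ordering nothing from state $0$ shows that $j^*<\infty$, and $\mathcal E=\emptyset$ by Example A. We claim that
$$\Lambda(\theta)=T(\theta):=\inf_{l\ge0}\big[\theta F(l)-\log Ee^{-\theta\beta\min(l,w_0)}\big].$$

Starting from $l$ and always ordering up to $l$ gives $S_n\le\sum_{t<n}[F(l)+\beta\min(l,w_t)]$. So $\Lambda\le T$.

Conversely, let $\zeta$ be balanced, with finite cost and entropy. Then $y-x\le a$ $\zeta$-a.s., and $a$ is integrable. Since $\min(y,M)-\min(x,M)$ has mean zero, monotone convergence of its positive and negative parts gives $\zeta(y-x)=0$. Thus
$$w:=T(\theta)-\theta[F(x+a)+\beta(x+a-y)]$$
has $\zeta(w)=T(\theta)-\theta c(\zeta)$. Also $\overline{e^w}\le1$. By (4) and (5), $T\le\Lambda$.

Consequently, by (5) and the definition of $\kappa$,
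$$\kappa(r)=\sup\{\theta>0:T(\theta)\ge\theta r\},\qquad0<r<j^*.$$

**Example C** (a measurable environment). Let the state be $(i,z)\in[0,\infty)\times Z$, where $i$ is the stock, and let $a\ge0$. The demand $w$ and the next environment $z_1$ are drawn from a stochastic kernel $R(dw,dz_1\,|\,z)$. The next state is $((i+a-w)^+,z_1)$, and the cost is $F(i+a,z)+\beta a$. Here $\beta>0$, and $F\ge0$ is measurable and lower semicontinuous in its first argument.

With $\pi(i,z)=z$, Assumption 2.1 holds, part (c) by dominated convergence. The model need be neither weakly nor strongly continuous, and $F$ may be bounded.

Suppose that $R(\cdot\,|\,z)\ge\varepsilon\,G\otimes m$ for all $z$, where $\varepsilon>0$, $G$ and $m$ are probability measures, and $G$ has unbounded support. Suppose also that
$$\lim_{l\to\infty}\ \inf_{i>l,\,z\in Z}F(i,z)>\sup_zF(0,z).\tag{7}$$
On $\Gamma=\{i+a\le l\}$, the kernel $Q$ dominates $\varepsilon G([l,\infty))m_0$, where $m_0$ is the copy of $m$ on $\{0\}\times Z$. By Proposition 4.1(b), $j_\infty$ is at least the left side of (7). The right side is at least $j^*$. Hence $j_\infty>j^*$.

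Since $\mathbf X^*$ is nonempty and absorbing, $m_0(\mathbf X^*)=1$. From stock $i$, the policy of never ordering therefore enters $\mathbf X^*$ at each step with conditional probability at least $\varepsilon G([i,\infty))$. Theorem 3.5(c) gives a relaxed SPAC-optimal policy.

**Example D** (the term $j_\infty$ is needed). For simple random walk on $\mathbb Z$ with cost $\mathbf I_{\{x>0\}}$, we have $j^*=1/2$. Uniform distributions on long intervals to the left of $-k$, with $u_k=\mathbf I_{\{x\le-k\}}$, show that $j_\infty=0$. In fact $\liminf_nS_n/n=0$ a.s., by the arcsine law and the Hewitt–Savage zero-one law.

## 5. Proof of Theorem 3.3

Let $\mathcal V$ be the class of bounded measurable functions on $\mathbf K$ whose restriction to each $\mathbf K_z$ is continuous. Let $\mathcal W$ be the uniform closure of the linear span of the products $vu'$, with $v\in\mathcal V$ and $u\in\mathcal U$.

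The class $\mathcal W$ is a closed algebra containing the constants. It is therefore a lattice and is stable under exponentiation. By Assumption 2.1(c), $\overline w\in\mathcal V$ for $w\in\mathcal W$, and so $G_w\in\mathcal W$.

Moreover, $\mathcal W$ generates the Borel $\sigma$-algebra of $\mathbf K\times\mathbf X$. Thus, for any finite measure, each bounded measurable function is an almost everywhere limit of a bounded sequence in $\mathcal W$. Applying this to $\zeta+\gamma\otimes Q$, we may restrict the supremum in (2) to $\mathcal W$.

We first construct approximating functions.

**Lemma 5.1.** *Let $\lambda$ be a finite measure on $\mathbf K$.*

(a) *There are $C_k\in\mathcal V$ with $0\le C_k\le C$ everywhere and $C_k\uparrow C$ $\lambda$-a.e.*

(b) *If $v_k\in\mathcal V$, $1\ge v_k\downarrow0$ and $M>0$, there is a cutoff sequence with $v_k\le u_k+C/M$ $\lambda$-a.e. for all $k$.*

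*Proof.* Fix compatible metrics. For $p\in\mathbf K$, $x\in\mathbf X$ and $z\in Z$, define
$$f_k(p,z):=\min\Big(k,\ \inf_{p_1\in\mathbf K_z}[C(p_1)+k\operatorname{dist}(p,p_1)]\Big),$$
$$g_k(x,z):=\sup\{(v_k(y,a)-k\operatorname{dist}(x,y))^+:(y,a)\in\mathbf K_z,\ C(y,a)\le M\},$$
with $\sup\emptyset:=0$.

These functions are $k$-Lipschitz in the first variable. They are universally measurable in $z$, because the sets $\{z:f_k(p,z)<t\}$ and $\{z:g_k(x,z)>t\}$ are analytic [Bertsekas and Shreve (1978), Chapter 7]. Let the first variable run through a countable dense set. We can then find a Borel $Z_0\subset Z$, with $\pi(x)\in Z_0$ $\lambda$-a.e., on which all the resulting functions of $z$ are Borel. By the Lipschitz property, $f_k$ and $g_k$ are jointly Borel for $z\in Z_0$.

(a) Put $C_k(x,a):=f_k((x,a),\pi(x))\,\mathbf I_{Z_0}(\pi(x))$. Then $C_k\in\mathcal V$ and $0\le C_k\le C$. By Assumption 2.1(a), $C_k\uparrow C$ on every $\mathbf K_z$ with $z\in Z_0$.

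(b) Put $u_k(x):=g_k(x,\pi(x))\,\mathbf I_{Z_0}(\pi(x))$. These functions belong to $\mathcal U$, take values in $[0,1]$, decrease in $k$, and satisfy the required inequality.

It remains to show that $u_k\to0$. Suppose $u_k(x)>t>0$ for all $k$. Then there are $(y_k,a_k)\in\mathbf K_{\pi(x)}$ with
$$C(y_k,a_k)\le M,\qquad v_k(y_k,a_k)>t,\qquad\operatorname{dist}(x,y_k)\le1/k.$$
By Assumption 2.1(b), a subsequence converges to some $(x,a)\in\mathbf K_{\pi(x)}$. Monotonicity in $k$ and continuity on the fibre give $v_l(x,a)\ge t$ for all $l$. This contradicts $v_l\downarrow0$. ∎

The next lemma replaces the usual tightness argument.

**Lemma 5.2.** *Let $\zeta_n$ be flows with*
$$d(\zeta_n)\to0,\qquad\limsup_nc(\zeta_n)\le s<\infty,\qquad\limsup_nH(\zeta_n)\le h<\infty.$$
*Then there are $q\in[0,1]$, $(s_0,h_0)\in\mathcal I$ and $(s_1,h_1)\in\mathcal E$ such that*
$$s\ge(1-q)s_0+qs_1,\qquad h\ge(1-q)h_0+qh_1.\tag{8}$$
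*A pair with weight zero is omitted and need not exist.*

*Proof.* Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on $\mathbb N$, and put $L(w):=\operatorname{Lim}\zeta_n(w)$ for $w\in\mathcal W$. We extract a countably additive part of $L$, show that it exchanges no mass with the remainder, and then divide the cost and entropy between the two.

**Part 1.** For $0\le w\in\mathcal W$ define
$$L_\infty(w):=\sup_{\{u_k\}}\lim_kL(u_kw),\qquad L_0(w):=L(w)-L_\infty(w)=\inf_{\{u_k\}}\lim_kL((1-u_k)w),$$
where $\{u_k\}$ ranges over cutoff sequences. The termwise maximum of two cutoff sequences is again one, so $L_\infty$ is additive. Hence $L_\infty$ and $L_0$ extend to positive linear functionals on $\mathcal W$. Let $q:=L_\infty(1)$.

Suppose $v_k\in\mathcal V$ and $1\ge v_k\downarrow0$. Fix $M>0$, and take $\{u_k\}$ from Lemma 5.1(b) with $\lambda=\sum_n2^{-n}\gamma_n$. For $l\ge k$,
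$$(1-Mu_l)^+v_k\le u_k-u_l+\frac{1+C}M\qquad\lambda\text{-a.e.}$$
Since $\{\min(1,Mu_l)\}_l$ is a cutoff sequence,
$$L_0(v_k)\le L(u_k)-\lim_lL(u_l)+\frac{1+s}M.$$
Letting $k\to\infty$ and then $M\to\infty$ gives $L_0(v_k)\to0$.

Next let $w\in\mathcal W$ with $0\le w\le1$. Apply (3) to $(1-u_l)\zeta_n$, whose entropy is at most $H(\zeta_n)$. Take $\operatorname{Lim}$, let $l\to\infty$, and take the infimum over cutoff sequences. The result is
$$tL_0(w)\le h+e^tL_0(\overline w).$$
If $1\ge w_k\downarrow0$ in $\mathcal W$, then $\overline{w_k}\downarrow0$ in $\mathcal V$. Hence $\lim_kL_0(w_k)\le h/t$ for every $t>0$, so $L_0(w_k)\to0$.

By the Daniell–Stone theorem, a positive linear functional with this continuity property, on a vector lattice of bounded functions containing the constants, is integration against a measure on the generated $\sigma$-algebra [Dudley (1989), Section 4.5]. Thus $L_0(w)=\zeta^0(w)$ for a Borel measure $\zeta^0$ on $\mathbf K\times\mathbf X$ of mass $1-q$.

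**Part 2.** Fix $\eta>0$ and choose a cutoff sequence with $\lim_kL(u_k)\ge q-\eta$. Since $\zeta^0(u_k)\to0$ and $L_\infty(u_k)$ is nonincreasing,
$$L_\infty(1-u_k)\le\eta\qquad\forall k.\tag{9}$$
Let $u$ be a member of this sequence with $\zeta^0(u+u')\le\eta$. For $w\in\mathcal W$,
$$|L((1-u)w)-\zeta^0(w)|=|L_\infty((1-u)w)-\zeta^0(uw)|\le2\eta\|w\|.\tag{10}$$

We have $L(u'-u)=0$ and
$$L((1-u)u')\le\zeta^0(u')+L_\infty(1-u)\le2\eta.$$
The pointwise inequality $|u'-u|\le2(1-u)u'-(u'-u)$ therefore gives $L(|u'-u|)\le4\eta$.

For measurable $f$ on $\mathbf X$ with $\|f\|\le1$,
$$u(f'-f)=[(uf)'-uf]+(u-u')f'.$$
Thus $d(u\zeta_n)\le d(\zeta_n)+\zeta_n(|u'-u|)$, and
$$\operatorname{Lim}d(u\zeta_n)\le4\eta.\tag{11}$$
If $f$ is also continuous, then $f'-f\in\mathcal W$ and $L(f'-f)=0$. So (10) and (11) yield $|\zeta^0(f'-f)|\le8\eta$. As $\eta$ is arbitrary, $\zeta^0$ is balanced.

**Part 3.** Take $C_k$ from Lemma 5.1(a), with $\lambda$ the $\mathbf K$-marginal of $\zeta^0$. By (10) and (2), for all $k$ and all $w\in\mathcal W$,
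$$\operatorname{Lim}c((1-u)\zeta_n)\ge\zeta^0(C_k)-2\eta\|C_k\|,$$
$$\operatorname{Lim}H((1-u)\zeta_n)\ge\zeta^0(G_w)-2\eta\|G_w\|.$$
The left sides are at most $s$ and $h$. Letting $\eta\downarrow0$ and taking suprema over $k$ and $w$ gives $c(\zeta^0)\le s$ and $H(\zeta^0)\le h$. If $q<1$, let $(s_0,h_0)\in\mathcal I$ be the cost and entropy of $\zeta^0/(1-q)$. This finishes the case $q=0$.

Suppose $q>0$, and put
$$s_1:=\frac{s-c(\zeta^0)}q,\qquad h_1:=\frac{h-H(\zeta^0)}q.$$
Then (8) holds, and we must show that $(s_1,h_1)\in\mathcal E$.

Given $\varepsilon>0$, choose $k$ and $w$ so that $\zeta^0(C_k)$ and $\zeta^0(G_w)$ are within $\varepsilon/2$ of $c(\zeta^0)$ and $H(\zeta^0)$. Both $c$ and $H$ are additive over the decomposition $\zeta_n=u\zeta_n+(1-u)\zeta_n$. Hence, for all sufficiently small $\eta$,
$$\operatorname{Lim}c(u\zeta_n)\le qs_1+\varepsilon,\qquad\operatorname{Lim}H(u\zeta_n)\le qh_1+\varepsilon.\tag{12}$$
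By (9) and the choice of $u$, for every $l$,
$$|\operatorname{Lim}\zeta_n(u)-q|\le\eta,\qquad\operatorname{Lim}\zeta_n(u_lu)\ge L_\infty(u_lu)\ge q-2\eta.\tag{13}$$

Take $\eta<q/3$. For each $l$, choose $n$ so that the five quantities under $\operatorname{Lim}$ in (11)–(13) are within $\eta$ of their limits, and put $\xi_l:=u\zeta_n/\zeta_n(u)$. Then
$$c(\xi_l)\le\frac{qs_1+\varepsilon+\eta}{q-2\eta},\qquad H(\xi_l)\le\frac{qh_1+\varepsilon+\eta}{q-2\eta},$$
$$d(\xi_l)\le\frac{5\eta}{q-2\eta},\qquad\xi_l(u_l)\ge\frac{q-3\eta}{q+2\eta}.$$
Since $\varepsilon$ and $\eta$ can be arbitrarily small, $(s_1,h_1)\in\mathcal E$. ∎

**Remark 5.3.** If $h=0$ in Lemma 5.2, every pair with positive weight has zero entropy. Then $s_0\ge j^*$ by Remark 3.2(a), and $s_1\ge j_\infty$. Hence $s\ge\varrho$.

*Proof of Theorem 3.3.* (a) Put
$$\Lambda_n(\theta):=-\log\sup_{\delta,\nu}E_\nu^\delta e^{-\theta S_n}.$$
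The restart property makes $\Lambda_n$ superadditive in $n$, and Jensen's inequality gives $\Lambda_n(\theta)\le\theta E^\delta_\nu S_n$. Therefore the limit in (5) exists, and
$$0\le\Lambda(\theta)=\sup_n\Lambda_n(\theta)/n\le\theta j^*.\tag{14}$$

Fix $t<\Lambda(\theta)$, so that $B:=\sum_{n\ge0}e^{tn-\Lambda_n(\theta)}<\infty$. Let $\zeta$ be any flow with finite cost and entropy, and write $\gamma=\mu\otimes\varphi$. The function
$$f(x):=\sum_{n\ge0}e^{tn}E_x^\varphi e^{-\theta S_n}$$
takes values in $[1,B]$ and satisfies
$$f(x)=1+\int e^{t-\theta C(x,a)}Qf(x,a)\,\varphi(da\,|\,x).$$
So (4) applies to $w=t-\theta C+\log f'-\log f$ and gives
$$t\le\theta c(\zeta)+H(\zeta)+d(\zeta)\log B.$$
The constant $B$ does not depend on $\zeta$. Applying this inequality to balanced flows, and to the flows in (1) with $\eta\downarrow0$, we obtain $\Lambda(\theta)\le\theta s+h$ on $\mathcal I\cup\mathcal E$.

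For the converse, choose laws $P_n=P_{\nu_n}^{\delta_n}$ with
$$z_n:=P_n(e^{-\theta S_n})\ge e^{-\Lambda_n(\theta)-1},$$
and put $\widetilde P_n:=z_n^{-1}e^{-\theta S_n}P_n$. Let $\zeta_n$ be the average, over $0\le t<n$, of the $\widetilde P_n$-laws of $(x_t,a_t,x_{t+1})$. Then $d(\zeta_n)\le2/n$ and $nc(\zeta_n)=\widetilde P_n(S_n)<\infty$.

For bounded measurable $w$, let $W:=\sum_{t<n}G_w(x_t,a_t,x_{t+1})$. Since $\overline{e^{G_w}}=\overline{e^w}\exp(1-\overline{e^w})\le1$, successive conditioning gives $P_n(e^W)\le1$. By Jensen's inequality,
$$\widetilde P_n(W+\theta S_n)\le\log\widetilde P_n(e^{W+\theta S_n})\le-\log z_n.$$
Taking the supremum over $w$ and using (2), we get
$$\theta c(\zeta_n)+H(\zeta_n)\le(\Lambda_n(\theta)+1)/n.$$
Along a subsequence, $(c(\zeta_n),H(\zeta_n))$ converges to a pair $(s,h)$ with $\theta s+h\le\Lambda(\theta)$. By Lemma 5.2, some pair in $\mathcal I\cup\mathcal E$ satisfies the same inequality. This proves (5), including attainment of the minimum.

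(b) By (5) and (14), $\Lambda$ is finite and concave on $(0,\infty)$, the ratio $\Lambda(\theta)/\theta$ is nonincreasing, and
$$\Lambda(\theta)\le\theta\varrho,\qquad\qquad\Lambda(\theta)\ge\theta r\iff\theta\le\kappa(r).\tag{15}$$

Let $0<r<\varrho$, and suppose that $\Lambda(1/n)\le r/n$ for all $n$. Then (5) and Definition 3.1 provide flows with
$$c(\zeta_n)\le r+1/n,\qquad H(\zeta_n)\le(r+1)/n,\qquad d(\zeta_n)\le1/n.$$
This contradicts Remark 5.3. Hence $\Lambda(\theta)>\theta r$ for all small $\theta>0$, and $\kappa(r)>0$. Concavity and (15) now give
$$\Lambda(\theta)>\theta r\qquad\text{for }0<\theta<\kappa(r).\tag{16}$$
For such $\theta$, Markov's inequality yields
$$p_r(b)\le e^{-\theta b}\sum_{n\ge0}e^{\theta rn-\Lambda_n(\theta)},$$
and the series converges. This is the upper bound in (6).

We prove the lower bound for every $r>0$. At the first time $nr-S_n$ exceeds $b$, it is at most $b+r$, because $C\ge0$. By the restart property,
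$$p_r(b+r+b_1)\le p_r(b)\,p_r(b_1)\qquad(b,b_1\ge0).$$
Thus $p_r(k(b+r))\le p_r(b)^k$ for all $k\ge1$.

Suppose that $p_r(b)<e^{-\kappa(r)(b+r)}$, and choose $\theta>\kappa(r)$ with $p_r(b)e^{\theta(b+r)}<1$. Summing a geometric series shows that $\sup_{\delta,\nu}E^\delta_\nu e^{\theta D_r}<\infty$. Hence $e^{\theta rn-\Lambda_n(\theta)}$ is bounded in $n$, so $\Lambda(\theta)\ge\theta r$. This contradicts (15), and the lower bound follows.

If $r>\varrho$, then $\kappa(r)=0$ by (15), and the lower bound gives $p_r\equiv1$.

(c) For $0<r<\varrho$, combine $P^\delta_\nu(S_n\le nr)\le e^{\theta rn-\Lambda_n(\theta)}$ with (16). The remaining cases with $r<\varrho$ follow from monotonicity in $r$ or from $S_n\ge0$.

Let $r>\varrho$. By (14) and (15), $\Lambda_n(1/n)\le\varrho$. So there are laws $P_n=P^{\delta_n}_{\nu_n}$ with $P_n(e^{-S_n/n})\ge e^{-\varrho}-1/n$. For any real $s<\varrho$,
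$$P_n(e^{-S_n/n})\le P_n(S_n<ns)+e^{-s}-(e^{-s}-e^{-r})P_n(S_n>nr).$$
The first term on the right tends to zero. Therefore
$$\limsup_nP_n(S_n>nr)\le\frac{e^{-s}-e^{-\varrho}}{e^{-s}-e^{-r}},$$
and we let $s\uparrow\varrho$.

(d) We may assume $\varrho>0$. Fix $0<r<\varrho$ and put
$$D^{(k)}:=\sup_{l\ge0}[lr-(S_{k+l}-S_k)].$$
By the restart property and (6), $P^\delta_\nu(D^{(k)}>b)\le Be^{-\theta b}$. Thus each $D^{(k)}$ is a.s. finite, and the Borel–Cantelli lemma shows that a.s. $D^{(k)}\le(2/\theta)\log k$ for all large $k$. Consequently, almost surely,
$$\min_{0\le k\le n}(S_{k+l_n}-S_k)\ge rl_n-O(\log n).$$
Divide by $l_n$, let $n\to\infty$, and let $r\uparrow\varrho$ along a sequence. The last assertion follows by taking $l_n=n$ and $k=0$. ∎

## 6. Proof of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Here $\varrho=j^*$. Write $\kappa=\kappa(r)$. By (6) only a lower bound is needed, and we may assume $\kappa<\infty$. Since $\Lambda$ is continuous on $(0,\infty)$, (15) gives $\Lambda(\kappa)=\kappa r$. By (5), there is a balanced flow $\zeta$ with
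$$\kappa c(\zeta)+H(\zeta)=\kappa r.\tag{17}$$

Write $\zeta=\mu\otimes\varphi\otimes\widetilde Q$. After a modification on a $\gamma$-null set,
$$\widetilde Q(dy\,|\,x,a)=e^{\ell(x,a,y)}Q(dy\,|\,x,a)\qquad\forall(x,a)\in\mathbf K,$$
where $\ell$ takes values in $[-\infty,\infty)$, is $\zeta$-integrable, and has $\zeta(\ell)=H(\zeta)$.

Let $\widetilde P_\nu$ be the law of the process with policy $\varphi$ and transition law $\widetilde Q$. On the history up to $x_n$, its density with respect to $P_\nu^\varphi$ is $e^{R_n}$, where
$$R_n:=\sum_{t<n}\ell(x_t,a_t,x_{t+1}).$$
The process is stationary under $\widetilde P_\mu$. By Birkhoff's theorem, $(S_n/n,R_n/n)$ converges $\widetilde P_\mu$-a.s. to a random vector $Y$ with mean $(c(\zeta),H(\zeta))$.

Let $\nu$ be any initial distribution for which this convergence holds $\widetilde P_\nu$-a.s., and let $\Sigma_\nu$ be the support of the law of $Y$ under $\widetilde P_\nu$. For $(s,h)\in\Sigma_\nu$ and $\varepsilon>0$,
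$$P_\nu^\varphi(S_n\le n(s+\varepsilon))\ge e^{-n(h+\varepsilon)}\,\widetilde P_\nu\big(S_n\le n(s+\varepsilon),\ R_n\le n(h+\varepsilon)\big),\tag{18}$$
and the last probability has a positive lower limit as $n\to\infty$.

Taking $\nu=\mu$, we deduce that $\Lambda(\theta)\le\theta s+h$ for all $(s,h)\in\Sigma_\mu$ and $\theta>0$. For $\theta=\kappa$ this says that $\kappa s+h\ge\kappa r$, and (17) forces equality throughout $\Sigma_\mu$. For $\theta=\kappa/2$, (16) gives $\kappa s/2+h>\kappa r/2$. Together these yield
$$s<r\quad\text{and}\quad h=\kappa(r-s)\qquad\forall(s,h)\in\Sigma_\mu.$$

For $\mu$-almost every $x$, the convergence to $Y$ holds $\widetilde P_x$-a.s. and $\Sigma_x\subset\Sigma_\mu$. Fix such an $x$, a pair $(s,h)\in\Sigma_x$, and $0<\varepsilon<r-s$. If $n=\lfloor b/(r-s-\varepsilon)\rfloor+1$, then $S_n\le n(s+\varepsilon)$ implies $D_r>b$. So (18) gives
$$\liminf_{b\to\infty}\frac1b\log P^\varphi_x(D_r>b)\ge-\frac{h+\varepsilon}{r-s-\varepsilon}.$$
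The right side tends to $-\kappa$ as $\varepsilon\downarrow0$. ∎

*Proof of Theorem 3.5.* (a) We use the identity
$$(1-\alpha)E^\delta_\nu\sum_{t\ge0}\alpha^tC(x_t,a_t)=(1-\alpha)^2\sum_{n\ge1}\alpha^{n-1}E^\delta_\nu S_n.$$
It gives $\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha\le j^*$, which settles the case $j^*=0$.

If $0<r<j^*=\varrho$, then (6) gives $E^\delta_\nu S_n\ge nr-E^\delta_\nu D_r\ge nr-B/\theta$ for all $\delta$ and $\nu$. Hence
$$(1-\alpha)m_\alpha\ge r-(1-\alpha)B/\theta.$$
Let $\alpha\uparrow1$ and then $r\uparrow j^*$.

(b) Choose $\delta_n$, $\nu_n$ and $N_n\ge n$ with $E^{\delta_n}_{\nu_n}S_{N_n}\le N_n(j^*+1/n)$. Let $\zeta_n$ be the average, over $t<N_n$, of the corresponding laws of $(x_t,a_t,x_{t+1})$. Then
$$c(\zeta_n)\le j^*+1/n,\qquad H(\zeta_n)=0,\qquad d(\zeta_n)\le2/n.$$
Apply Lemma 5.2 with $(s,h)=(j^*,0)$. By Remark 5.3, $s_0\ge j^*$ and $s_1\ge j_\infty>j^*$, so (8) forces $q=0$ and $s_0=j^*$. Remark 3.2(a) gives a stable minimum pair.

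Let $(\varphi^*,\mu^*)$ be any such pair. By Birkhoff's theorem, $S_n/n$ converges $P_{\mu^*}^{\varphi^*}$-a.s. to a variable with mean $j^*$. By Theorem 3.3(d) this variable is at least $j^*$, so it equals $j^*$. The measurable function
$$g(x):=P_x^{\varphi^*}(S_n/n\to j^*)$$
therefore equals $1$ $\mu^*$-a.e. The event defining $g$ is shift invariant, so $g(x)=\int Qg(x,a)\,\varphi^*(da\,|\,x)$. Hence $\mathbf X^*=\{g=1\}$ is absorbing.

(c) Under the combined policy, the state enters $\mathbf X^*$ after finitely many steps, at a finite cost, and $\varphi^*$ is used from then on. By the strong Markov property, $S_n/n\to j^*$ a.s. for every initial distribution. Together with Theorem 3.3(d), this is SPAC-optimality.

Finally, let $\psi$ be Harris recurrent. It suffices to show that $\lambda_\psi(\mathbf X^*)>0$. If $\psi=\varphi^*$, the complement of $\mathbf X^*$ is not reached from $\mathbf X^*$. It is therefore $\lambda_\psi$-null, and $\lambda_\psi(\mathbf X^*)>0$. In the other case, absorption provides a pair $(x,a)$ with $Q(\mathbf X^*\,|\,x,a)=1$. This measure is not singular with respect to $\lambda_\psi$, so again $\lambda_\psi(\mathbf X^*)>0$. ∎
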